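# An Instance-Optimal Breakpoint Search for Resource Allocation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the separable resource allocation problem with one resource, $N$ variables with finite bounds, and strictly increasing marginal costs per unit of resource. The functions are accessed only by evaluating marginal costs, resource usages and their inverses. Breakpoint search finds the binding bounds with $O(N\ln N)$ evaluations, after which one equation remains to be solved. For each fixed $\delta\in(0,1]$ we give a randomized, always correct algorithm that finds them with an expected $O(N+Q(P))$ evaluations on every instance $P$. Here $Q(P)$ is the number needed by the best always correct algorithm that knows $P$ in advance and has to cope only with changes in the budget and in $N^\delta$ of the variables. In particular, $O(N)$ evaluations suffice if, for each variable separately, the positive increments of its resource usage between consecutive breakpoints are within a polynomial factor of each other. We also show that $Q(P)$ can be of order $N\ln N$.

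## 1 Introduction

This paper concerns the continuous resource allocation problem

$$
\min \sum_{k=1}^N f_k(d_k)\quad\text{s.t.}\quad \sum_{k=1}^N g_k(d_k)\le D,\qquad l_k\le d_k\le u_k\quad(k=1,\dots,N). \tag{1}
$$

The bounds are finite, $g_k'>0$, and the marginal costs $F_k=f_k'/g_k'$ are negative and strictly increasing. The problem arises in search theory, stratified sampling and production planning; see Patriksson and Strömberg (2015).

Once the binding bounds are known, (1) reduces to one equation in one unknown. Zipkin (1980) and Bitran and Hax (1981) find these bounds by solving a sequence of relaxed problems. Nielsen and Zenios (1992) instead rank the $2N$ breakpoints $F_k(l_k),F_k(u_k)$. De Waegenaere and Wielhouwer (2001) showed that a full ranking is unnecessary. Their algorithm DW-W makes $O(N)$ comparisons and computes the unused budget $O(\ln N)$ times, on average, and then solves one equation. Its later version (2012) searches by medians.

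For quadratic objectives and a linear constraint, the contributions of the free variables can be aggregated, and median search takes linear time (Brucker 1984, Kiwiel 2008). For general functions, each computation of the unused budget requires $F_k^{-1}$ for every free variable, and these inverses may have to be found numerically (Wright and Rohal 2014). This amounts to $O(N\ln N)$ individual evaluations, the best bound we know of in the literature.

We present an algorithm that is optimal on every instance, in the following sense. Fix $\delta\in(0,1]$. A competitor receives a complete description of an instance $P$, and must correctly solve every instance that differs from $P$ in $D$ and in at most $N^\delta$ variables. It may evaluate $F_k$, $g_k$ and their inverses, but not $f_k$. Let $Q(P)$ be the least worst-case expected number of evaluations with which this can be done. Our algorithm knows nothing in advance and uses an expected $O(N+Q(P))$ evaluations on $P$.

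We also prove an explicit bound. Each variable contributes only the number of orders of magnitude, in base $N$, occupied by its own increments between breakpoints, and never more than $O(\ln N)$. This bound does not depend on $D$, on how nearly degenerate the optimum is, or on the relative sizes of different variables. Finally, some instances have $Q(P)=\Omega(N\ln N)$, so the order of the existing bound cannot be improved uniformly in this model.

Several ingredients are borrowed.

- Narrowing a search by sampling goes back to Floyd and Rivest (1975). Treating separately the few items that exceed a sample follows Clarkson (1995).
- Our search trees are related to the weight-balanced trees of Mehlhorn (1975). We choose among them by multiplicative weights (Freund and Schapire 1999).
- The lower bound uses Yao's (1977) principle and the device of hiding a shift in one random summand, as in Zhou (2026), for example.
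- The benchmark $Q(P)$ is a local variant of instance optimality (Fagin et al. 2003, Afshani et al. 2017).

Section 2 characterizes the optimum and fixes the cost model. Section 3 presents the algorithm. Section 4 proves the bounds and compares them with earlier ones, and Section 5 concludes.

## 2 Characterization of the optimal solution

An *instance* consists of data for (1) that satisfy the following assumption.

**(A)** For all $k$, the bounds $l_k<u_k$ are finite, $f_k$ and $g_k$ are continuously differentiable, $g_k'>0$, and $F_k=f_k'/g_k'$ is negative and strictly increasing. Moreover, $\sum_k g_k(l_k)<D<\sum_k g_k(u_k)$.

For finite bounds this covers the case on which De Waegenaere and Wielhouwer (2001) concentrate. We do not require convexity separately. If $g_k$ is linear, (A) makes $f_k$ strictly convex.

The *breakpoints* are $\alpha_k=F_k(l_k)$ and $\beta_k=F_k(u_k)$. Let $x_k(t)$ equal $l_k$ for $t\le\alpha_k$, $u_k$ for $t\ge\beta_k$, and $F_k^{-1}(t)$ in between. Put

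$$
h_k(t)=g_k(x_k(t)),\qquad \Psi(t)=D-\sum_{k=1}^N h_k(t).
$$

A bound is *binding* if the optimum attains it. The following characterization is classical.

**Theorem 1.** *The function $\Psi$ is continuous and nonincreasing, and it has a root. For every root $t$, the vector $x(t)$ is the unique optimum. The lower bound of variable $k$ is binding iff $\alpha_k\ge t$, and its upper bound is binding iff $\beta_k\le t$.*

**Proof.** Each $h_k$ is continuous and nondecreasing. By (A), $\Psi$ is positive at the smallest breakpoint and negative at the largest. So a root $t$ exists, and every root is negative. The derivative of $f_k-tg_k$ is $g_k'(F_k-t)$, so $x_k(t)$ is its unique minimizer on $[l_k,u_k]$. For feasible $d$,

$$
\sum_k f_k(d_k)\ge\sum_k\big(f_k(d_k)-tg_k(d_k)\big)+tD\ge\sum_k f_k(x_k(t)),
$$

with equality throughout only if $d=x(t)$. The last claim follows from the definition of $x_k$. ∎

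An *evaluation* is the computation of one value of $F_k$, $F_k^{-1}$, $g_k$ or $g_k^{-1}$, for one $k$. Once the breakpoints are known, a value of $h_k$ costs at most two evaluations. Arithmetic operations, comparisons and random draws are exact and are counted as *other operations*.

Fix $\delta\in(0,1]$. A *neighbour* of $P$ is an instance obtained from $P$ by changing $D$ and the data of at most $N^\delta$ variables. Consider randomized algorithms that know $P$, receive the budget and bounds of a neighbour, access its functions by evaluations, and always return its binding bounds. Define

$$
Q(P)=\inf_{\text{algorithms}}\ \sup_{\text{neighbours}}\ \mathbb E[\text{number of evaluations}].
$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\delta$. We assume that $N$ exceeds a constant depending on $\delta$; smaller instances can be left to median search.

## 3 The Algorithm

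The algorithm works in rounds, each of which locates the sign change of $\Psi$ in a small grid of breakpoints. A variable is re-evaluated only when its stored values are too imprecise for the next decision. The order of the decisions is learned from a sample.

Let $M=\lceil N^{\delta/20}\rceil$ and $L=\lfloor\log_2M\rfloor+1$. We use the following notation.

- A *grid* $G$ is a nonempty set of at most $M$ breakpoints, all strictly between the smallest and the largest breakpoint.
- A *range* $I$ is a nonempty set of consecutive grid points. Its *span* is $[\min I,\max I]$, and $w_k(I)=h_k(\max I)-h_k(\min I)$. A *cell* is a range of two points.
- A *scale* $e$ assigns a number $e(c)\ge0$ to each cell, and to each range the sum over its cells.
- Variable $k$ is *exceptional* if $w_k(c)>e(c)$ for some cell $c$. All other variables satisfy $w_k(I)\le e(I)$ for every range $I$.
- A *prior* $\mu$ is a probability distribution on $G$ with $\mu(t)\ge 1/(2M)$ for all $t$.

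A scale and a prior determine a tree $T(e,\mu)$ of ranges. Its root is $G$ and its leaves are single points. For a node $I$ with at least two points, let $\gamma(I)$ be the least $\gamma\ge0$ for which some range $J\subseteq I$ satisfies

$$
\mu(J)>\mu(I)/2,\qquad e(c)\le\gamma\ \text{ for all cells } c \text{ of } J .
$$

Any two such ranges intersect, so there is a largest one, the *core* of $I$. The nonempty parts of $I$ to the left and right of the core are the *outer children* of $I$. The *inner children* are the pieces obtained by cutting the core at every cell with $e(c)\ge\gamma(I)/M^4$.

**Lemma 1.** *Let $I$ be a non-leaf node with core $J$.*

*i) $I$ has at least two children. Each non-leaf child $K$ has $\mu(K)\le\mu(I)/2$.*

*ii) $e(J)\le M\gamma(I)$, and each inner child $K$ has $e(K)\le\gamma(I)/M^3\le e(I)/M^3$.*

*iii) A cell joining $J$ to an outer child has $e(c)>\gamma(I)$.*

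*iv) The tree has fewer than $M$ non-leaf nodes, and at most $L$ on any path.*

**Proof.** Outer children carry less than half of $\mu(I)$. If $\gamma(I)=0$, all inner children are leaves. If $\gamma(I)>0$, the cells of an inner child have $e(c)<\gamma(I)$, so by minimality it carries at most half of $\mu(I)$. This gives i).

A range has fewer than $M$ cells, and $\gamma(I)$ is zero or the value of $e$ on a cell of $I$. This gives ii). Maximality of $J$ gives iii). Finally, iv) follows from i), since a non-leaf node at depth $i$ has $1/M\le\mu(I)\le2^{-i}$. ∎

Along a path from the root, each variable carries a number $\omega_k$, initially $w_k(G)$, which changes as follows.

**Refresh rule.** At a non-leaf node $I$, variable $k$ is *refreshed* if $\omega_k>\gamma(I)/N^2$. In that case we set $\omega_k:=w_k(I)$.

Let $r_k(T,t)\le L$ be the number of refreshes of $k$ on the path to the leaf $t$ of $T=T(e,\mu)$. Given $e$ and $\mu$, it can be computed from the values of $h_k$ on $G$ alone.

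**Algorithm LS (lazy search)**

**Step 0.** Compute the breakpoints. Let $a$ be the smallest and $b$ the largest.

**Step 1.** If no breakpoint lies in $(a,b)$, go to Step 6. Otherwise form $G$ from $M$ independent uniform draws among the breakpoints in $(a,b)$, listed with multiplicity. Put each variable in a set $S$ independently with probability $1/M$. Evaluate $h_k$ on $G$ for $k\in S$, and set $e(c)=\sum_{k\in S}w_k(c)$.

**Step 2.** Set $v_1(t)=1$ for $t\in G$. For $i=1,\dots,L^2$:

- Set $\mu_i(t)=v_i(t)/(2\sum_{t'}v_i(t'))+1/(2|G|)$ and $T_i=T(e,\mu_i)$.
- Draw a variable $k_i$ uniformly and evaluate $h_{k_i}$ on $G$.
- Set $v_{i+1}(t)=v_i(t)\,(1+r_{k_i}(T_i,t)/L)$.

Choose $T$ uniformly from $T_1,\dots,T_{L^2}$.

**Step 3.** Evaluate every $h_k$ at the two ends of $G$. Set $I=G$.

**Step 4.** While $I$ is not a leaf of $T$, let $J$ be its core, put $\varepsilon=\gamma(I)/(2M^4)$, and do the following.

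a) Apply the refresh rule. Evaluate each refreshed $h_k$ at the ends of $I$ and of $J$.

b) Form an estimate $\hat\Psi$ of $\Psi$ on $J$ from three groups of variables.

- For a variable not refreshed, use its value at the left end of the node where $\omega_k$ was last set.
- For a refreshed variable with $w_k(J)>e(J)$, evaluate $h_k$ on all of $J$.
- Let $A$ contain the other refreshed variables, and let $U=\sum_{k\in A}w_k(J)$. If $U=0$, they are constant on $J$. Otherwise make $M^{15}$ independent draws from $A$ with probabilities $w_k(J)/U$. Estimate $\sum_{k\in A}(h_k(t)-h_k(\min J))$ by $U$ times the sample mean of $(h_k(t)-h_k(\min J))/w_k(J)$.

c) Replace $I$ by a child, using the first rule that applies.

- If $\hat\Psi(\max J)>\varepsilon$ and there is a right outer child, take it.
- If $\hat\Psi(\min J)\le-\varepsilon$ and there is a left outer child, take it.
- Take the inner child containing the first $t\in J$ with $\hat\Psi(t)\le\varepsilon$, or containing $\max J$ if there is no such $t$.

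**Step 5.** Compute $\Psi$ exactly at the leaf and at the adjacent grid points. For each such point $t$, set $a:=\max\{a,t\}$ if $\Psi(t)>0$, and $b:=\min\{b,t\}$ otherwise. Go to Step 1.

**Step 6.** If $\Psi(b)=0$, the optimum is $x(b)$. Otherwise the lower bounds with $\alpha_k\ge b$ and the upper bounds with $\beta_k\le a$ are the binding ones. Solve $\Psi(t)=0$ on $(a,b)$ and return $x(t)$.

**Theorem 2.** *Under (A), algorithm LS reaches Step 6 after at most $2N$ rounds and returns the optimum, whatever the random draws.*

**Proof.** The inequalities $\Psi(a)>0\ge\Psi(b)$ always hold, because Step 5 uses exact values. Every round removes at least one breakpoint from $(a,b)$. Now apply Theorem 1. ∎

Randomness therefore affects only the cost. The next lemma shows that the estimates rarely mislead.

**Lemma 2.** *Given the grid, the following hold in a round with probability at least $1-N^{-2}$.*

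*i) For every range $J$, at most $M^2$ variables have $w_k(J)>e(J)$, and the other $w_k(J)$ sum to at most $M^2e(J)$. In particular, at most $M^3$ variables are exceptional.*

*ii) The leaf reached is the last grid point with $\Psi>0$ or the first with $\Psi\le0$. Hence no grid point lies in $(a,b)$ after Step 5.*

**Proof.** i) Fix $J$. Let $\Phi(x)=\sum_k\min\{1,w_k(J)/x\}$ for $x>0$, and let $\Phi(0)$ be the number of positive $w_k(J)$. The function $\Phi$ is continuous and nonincreasing, and tends to zero. It suffices to have $\Phi(e(J))\le M^2$, which is automatic if $\Phi(0)\le M^2$.

Otherwise choose $x>0$ with $\Phi(x)=M^2$. Failure implies $e(J)<x$, and hence

$$
Y:=\sum_{k\in S}\min\{1,w_k(J)/x\}<1 .
$$

Here $Y$ is a sum of independent $[0,1]$-valued variables, and $\mathbb EY=M$. Since $\exp(-y)\le1-y/2$ on $[0,1]$, Markov's inequality gives $\Pr(Y<1)\le\exp(1-M/2)$. There are at most $M^2$ ranges.

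ii) Suppose i) holds, and consider a node $I$ with $\gamma=\gamma(I)$. The variables not refreshed cause an error of at most $\gamma/N\le\varepsilon/2$. By i) and Lemma 1, $U\le M^3\gamma$.

By Hoeffding's (1963) inequality, a mean of $s$ independent $[0,1]$-valued variables deviates from its expectation by more than $x$ with probability at most $2\exp(-2sx^2)$. Take $s=M^{15}$ and $x=1/(4M^7)$. Then $|\hat\Psi-\Psi|\le\varepsilon$ on $J$, except with probability $2M\exp(-M/8)$.

Assume this accuracy at every visited node. We show by induction that $\Psi>0$ at all grid points left of the current node, and $\Psi\le0$ at all grid points right of it. The first two rules of Step 4c clearly preserve this. Suppose the third rule selects $K$. It suffices to check the points of $I$ adjacent to $K$.

- If the point to the left lies in $J$, it has $\hat\Psi>\varepsilon$, and so $\Psi>0$. If it lies in the left outer child, failure of the second rule gives $\Psi(\min J)>-2\varepsilon$. Across any cell $c$, the function $\Psi$ falls by at least $e(c)$. By Lemma 1 iii), the point has $\Psi>\gamma-2\varepsilon\ge0$.
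- If there is a point to the right, then $K$ contains a point with $\hat\Psi\le\varepsilon$, since otherwise the first rule would have applied. At that point $\Psi\le2\varepsilon$. The cell following $K$ has $e(c)\ge\gamma/M^4=2\varepsilon$, so the point to the right has $\Psi\le0$.

At the leaf this yields ii). The total failure probability is at most $M^2\exp(1-M/2)+2LM\exp(-M/8)\le N^{-2}$. ∎

## 4 Computational Efficiency

Let $s_k$ be the number of distinct values of $\lfloor\log_Nw\rfloor$, where $w$ runs over the positive increments of $h_k$ between consecutive breakpoints of the instance.

**Theorem 3.** *Fix $\delta\in(0,1]$. For every instance $P$ satisfying (A), the work of algorithm LS before Step 6 is bounded as follows.*

*i) The expected number of evaluations is $O(N+Q(P))$.*

*ii) It is also $O\big(N+\sum_k\min\{s_k,\ln N\}\big)$.*

*iii) The expected number of other operations is $O(N\ln N)$. A second implementation makes it $O(\ln\ln N)$ times the expected number of evaluations.*

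*Moreover:*

*iv) For every large $N$ there is an instance with $g_k(d)=d$ for all $k$ and $Q(P)=\Omega(N\ln N)$.*

We link the algorithm to $Q(P)$ through one combinatorial quantity. Fix a tree $T(e,\mu)$ and a non-exceptional variable $k$. The *milestones* of $k$ are defined from the top down. The root is a milestone. Another node $I$ is a milestone if it is an inner child, is not a leaf, and satisfies

$$
N^2e(I)<w_k(I^k), \tag{2}
$$

where $I^k$ is the nearest milestone of $k$ strictly above $I$.

Let $C_I$ be the set of non-exceptional $k$ for which $I$ is a milestone other than the root, $e(I)>0$, and the span of $I$ lies in $(\alpha_k,\beta_k)$. Put

$$
\Lambda(P)=\sup\ \sum_I\mu(I)\,|C_I| . \tag{3}
$$

The supremum is over all grids, all scales with at most $M^3$ exceptional variables, and all priors.

### 4.1 The cost of algorithm LS

**Proposition 1.** *Algorithm LS makes an expected $O(N+\Lambda(P))$ evaluations before Step 6.*

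**Proof.** Write $R(T,t)=\sum_kr_k(T,t)$.

*A leaf drawn from the prior.* Let $T=T(e,\mu)$, with at most $M^3$ exceptional variables. We claim that

$$
\sum_t\mu(t)R(T,t)\le B,\qquad\text{where } B=O(N+\Lambda(P)). \tag{4}
$$

The exceptional variables contribute at most $M^3L\le N$. Fix a non-exceptional $k$ and draw $t$ from $\mu$. From every non-leaf node, the path to $t$ enters an inner child with conditional probability greater than $1/2$.

Consider the stretch of the path that starts at a milestone $I'$ of $k$ and ends just before the next milestone or the leaf. After the first refresh in the stretch, $\omega_k\le w_k(I')$. Every later refresh therefore occurs at a node with $\gamma<N^2w_k(I')$. In expectation at most two of these occur, up to and including the first that is followed by an inner step.

After that step the current node has $e<N^2w_k(I')$. By Lemma 1, each further inner step divides $e$ by at least $M^3$, and outer steps do not increase it. Let $q=\lceil27/\delta\rceil$, so that $M^{3q}\ge N^4$. By (2), the stretch is over after $q$ further inner steps, which take at most $2q$ steps in expectation. Thus, given that it starts, a stretch contains at most $3+2q$ refreshes in expectation.

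A milestone $I$ with $k\notin C_I$ is of one of three kinds.

- It is the root.
- Its span contains $\alpha_k$ or $\beta_k$. At depth $i$ there are at most two such nodes, each with $\mu(I)\le2^{-i}$. So the path meets at most four in expectation.
- It has $w_k(I)=0$. By (2), it is then the last milestone on the path.

Hence $\mathbb E\,r_k(T,t)\le(3+2q)\big(6+\sum_{I:\,k\in C_I}\mu(I)\big)$. Summing over $k$ proves (4).

*A fixed leaf.* Condition on the grid and on a set $S$ satisfying Lemma 2 i). Write $\rho_i(t)=r_{k_i}(T_i,t)$. We use $2^x\le1+x\le\exp(x)$ on $[0,1]$, and the fact that the normalized $v_i$ is at most $2\mu_i$. For each $t$,

$$
2^{\sum_i\rho_i(t)/L}\le\sum_{t'}v_{L^2+1}(t')\le M\exp\Big(\frac2L\sum_i\sum_{t'}\mu_i(t')\rho_i(t')\Big).
$$

Given the earlier draws, $\rho_i(t')$ has expectation $R(T_i,t')/N$. Take logarithms and expectations, multiply by $N/L$, and apply (4). For the tree $T$ chosen in Step 2 this gives

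$$
(\ln2)\,\mathbb E\,R(T,t)\le N\frac{\ln M}{L}+2B\le N+2B\qquad\text{for every }t\in G. \tag{5}
$$

*One round.* Steps 1, 2, 3 and 5 use an expected $O(N)$ evaluations. On the event of Lemma 2, Step 4 uses $O(1)$ evaluations per refresh and $O(LM^{16})=O(N)$ further ones. Its leaf is then one of at most two points determined by the grid, so (5) bounds the expected number of refreshes by $O(N+B)$. Outside that event a round costs $O(N^2)$, which contributes $O(1)$ in expectation.

*The number of rounds.* Suppose a round starts with $n$ breakpoints in $(a,b)$. On either side of the sign change, number them outward from it. On the event of Lemma 2, the $j$th survives only if none of the first $j$ was drawn. The expected number of survivors is therefore at most

$$
2\sum_{j=1}^n(1-j/n)^M+nN^{-2}\le 3n/M .
$$

Round $i+1$ thus takes place with probability at most $2N(3/M)^i$, and the expected number of rounds is $O(1)$. The bound for one round holds conditionally on all earlier rounds, which completes the proof. ∎

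### 4.2 A matching lower bound

**Proposition 2.** $Q(P)\ge\Lambda(P)/48-L$.

**Proof.** Fix $G$, $e$ and $\mu$ as in (3). We construct a random neighbour of $P$ in which a root of $\Psi$ lies at a random leaf. At each node $I$ with $C_I\neq\emptyset$, one unknown member of $C_I$ will determine the branch.

Call $I$ *hidden* if $C_I\ne\emptyset$, and put $\Delta_I=2Ne(I)$. For $k\in C_I$, let $c(k,I)$ be a cell of $I^k$ on which $w_k$ is largest. By (2),

$$
w_k(c(k,I))>N^2e(I)/M\ge M\Delta_I .
$$

*Preparation.* Multiply $f_k$ and $g_k$ by a small positive constant for each exceptional $k$. This leaves all breakpoints unchanged. Then shift all grid points to the right by a small $\eta>0$, less than half the distance between any two distinct breakpoints. Keep the tree, $e$, the sets $C_I$ and the cells $c(k,I)$. Let $Z(I)$ be the new span of $I$, widened by $\eta$ on both sides. Disjoint nodes have disjoint sets $Z(I)$.

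By continuity, the constants can be chosen so that, for all hidden $I$ and all $k\in C_I$,

$$
\sum_jw_j(I)<\tfrac32Ne(I),\qquad w_k(c(k,I))>M\Delta_I,\qquad Z(I)\subset(\alpha_k,\beta_k). \tag{6}
$$

*The random data.* All of the following draws are independent.

- Each non-leaf node *chooses* a child, with probability proportional to $\mu$. The choices define a path from the root to a leaf $t^*$, which contains $I$ with probability $\mu(I)$.
- For hidden $I$, divide $C_I$ into classes according to the cell $c(k,I)$. *Mark* one uniformly random member of each class.
- For hidden $I$, select one class with probability proportional to its size. Its marked member is the *key* of $I$.

*The random instance.* Regard the increase of $h_k$ as a mass distribution on $[\alpha_k,\beta_k]$. For each hidden $I$ and each $k$ marked at $I$, remove mass $\Delta_I$ from the span of $c(k,I)$, in proportion to the original distribution there. Deposit it uniformly on the interval of length $\eta$ immediately left of $I$. By (6) and Lemma 1 iv), a positive fraction of the original mass remains everywhere.

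Let $H$ be the sum of the resulting functions. **The values of $H$ on the grid do not depend on the random data**, because all members of a class lose mass in the same cell.

Mass deposited inside the span of a hidden node $I$ comes only from its hidden proper descendants. There are fewer than $M$ of these. Each has fewer than $M$ classes and, being an inner child, has $e\le e(I)/M^3$. Hence

$$
H(\max I)-H(\min I)\le\tfrac32Ne(I)+2Ne(I)/M\le\Delta_I. \tag{7}
$$

Put $\lambda(I)=H(\min I)$ if $I$ is hidden or a leaf. For any other node, let $\lambda(I)$ be the value of $\lambda$ at its chosen child. For hidden $I$ with chosen child $K$, (7) gives

$$
y_I:=\lambda(K)-\lambda(I)\in[0,\Delta_I].
$$

In the key of $I$, move an amount $y_I$ of the deposit to the interval of length $\eta$ immediately right of $I$. This lowers the sum by $y_I$ at the points of $I$ and changes no other grid value. Finally, set $D=\lambda(G)$. The $y_I$ telescope along the path, so the final functions $\tilde h_k$ satisfy

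$$
\sum_k\tilde h_k(t^*)=H(t^*)-\big(H(t^*)-\lambda(G)\big)=D. \tag{8}
$$

Each $\tilde h_k$ is continuous and strictly increasing on $[\alpha_k,\beta_k]$, with the same end values as $h_k$. It is realized by $\tilde F_k=\tilde h_k^{-1}\circ g_k$ and $\tilde f_k'=\tilde F_kg_k'$. Since $t^*$ lies strictly between the extreme breakpoints, (8) shows that (A) holds. At most $M^3+M^2\le N^\delta$ variables have changed, so the instance is a neighbour of $P$.

Any two leaves are strictly separated by a breakpoint. By (8) and Theorem 1, different leaves $t^*$ therefore give different sets of binding bounds.

*What an evaluation reveals.* The random instance takes finitely many values. We may therefore fix the competitor's random bits and assume that it is deterministic and always correct. Tell it the choices at all nodes that are not hidden. These determine $D$ and $\lambda$. Evaluations of $g_k$ and $g_k^{-1}$ reveal nothing.

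Any other evaluation of variable $k$ reveals one point $(p,\tilde h_k(p))$. Say that it *probes* $I$ if $k\in C_I$ and $p\in Z(I^k)$. For each probed node, also tell the competitor whether $k$ is marked there and whether it is the key. If it is the key, disclose the choice at $I$ and call $I$ *solved*.

These disclosures determine the result of the evaluation. Indeed, the changes to $h_k$ made for different nodes are additive, and the change made for $I$ vanishes outside the interior of $Z(I^k)$. If the evaluation specifies $p$, the claim follows at once.

If it specifies $d$, so that $p=\tilde F_k(d)$, examine the sets $Z(I^k)$ from the largest down. Any two of them are nested or disjoint. For a maximal set not yet examined, inside those found to contain $p$, the disclosures so far determine $\tilde h_k$ at its ends. They therefore determine whether it contains $p$.

It follows that, given everything disclosed at any moment, the choices at unsolved hidden nodes are independent and retain their original distributions.

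Every hidden node on the path must be solved before the competitor stops. Otherwise, changing the choice at such a node would change $t^*$, and hence the correct answer, without changing the run.

*Each hidden node is expensive.* Let $X_I$ count the evaluations that probe $I$ and leave it unsolved. Condition on $I$ being on the path, an event that involves only choices above $I$. Let the classes have sizes $n_1,n_2,\dots$, with sum $n=|C_I|$. Call a class *found* if its marked member probes $I$ no later than the key does.

First fix all random data except the selected class at $I$. The runs agree until the key is met, so the classes are found in a fixed order. Numbering them in that order, the expected total size of the found classes is

$$
\sum_j\frac{n_j}{n}(n_1+\dots+n_j)\ge\frac n2 .
$$

Next fix all random data except the mark in one class, of size $n_j$. Until this mark is met, the members of the class probe $I$ in a fixed order. So the mark is among the first $\lfloor n_j/4\rfloor$ of them with probability at most $1/4$. Combining the two observations,

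$$
\mathbb E[X_I\mid I\text{ on the path}]+1\ge\sum_j\frac{n_j}4\Big(\Pr(\text{class }j\text{ is found})-\frac14\Big)\ge\frac{|C_I|}{16}. \tag{9}
$$

*Each evaluation serves few nodes.* Condition on everything disclosed up to and including one evaluation, of variable $k$ at the point $p$. Let $I_1\supset\dots\supset I_m$ be the path nodes that it probes and leaves unsolved. They are all milestones of $k$. If $m\ge2$, then $p\in Z(I_m^k)\subseteq Z(I_{m-1})$.

The nodes $I$ with $p\in Z(I)$ form a chain, which is fixed by the conditioning. If $m\ge j\ge3$, each of the first $j-2$ unsolved hidden nodes of this chain must have chosen the next node of the chain, and that node must be a non-leaf. By Lemma 1 i), this has probability at most $2^{-(j-2)}$. Hence $\mathbb E\,m\le3$.

Summing over the evaluations and using (9) and Lemma 1 iv), we obtain

$$
3\,\mathbb E[\text{number of evaluations}]\ \ge\sum_{I\text{ hidden}}\mu(I)\Big(\frac{|C_I|}{16}-1\Big)\ \ge\ \frac1{16}\sum_I\mu(I)|C_I|-L .
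$$

Taking the supremum in (3) completes the proof. ∎

### 4.3 Proof of Theorem 3

i) Combine Propositions 1 and 2.

ii) If $k\in C_I$, then $0<w_k(I)\le e(I)<w_k(I^k)/N^2$. So the nodes with $k\in C_I$ on any one path have different values of $\lfloor\log_Nw_k(I)\rfloor$. Each $w_k(I)$ is a sum of at most $2N\le N^2$ increments between consecutive breakpoints, so at most $3s_k$ values are possible. Hence $\Lambda(P)\le\sum_k\min\{3s_k,L\}$, and Proposition 1 applies.

iii) Maintain the sum of the stored values used in Step 4b. All work is then $O(N)$ per round plus $O(1)$ per evaluation, except for finding the variables to refresh. Scanning all variables at every node costs $O(NL)$ per round, which proves the first claim.

For the second, keep the variables whose $\omega_k$ were set at the same time in one batch. Split a batch of size $n$ into at most $L$ blocks of size at most $\lceil n/L\rceil$, ordered by decreasing $\omega_k$. Repeated linear-time selection (Blum et al. 1973) does this in $O(n\ln L)$ operations. At each later node, scan the remaining blocks in order, remove the variables to refresh, and stop after the first block in which a variable remains. Over at most $L$ nodes these scans cost $O(n+L)$. Since $\ln L=O(\ln\ln N)$, the claim follows.

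iv) Let $\ell=\lfloor\log_2M\rfloor$, and take the grid $t_j=-2+j2^{-\ell}$ for $1\le j<2^\ell$. Give $\lceil N/2\rceil$ variables the breakpoints $-2$ and $-1$, and a common piecewise linear $h_k$ that increases by $N^{3j}$ on $[t_j,t_{j+1}]$. Give the others a total increase below $1$, with $\beta_k=-1$ and with $\alpha_k$ covering all grid points. Take $g_k(d)=d$ throughout.

Let $e$ consist of the increments of the first group, and let $\mu$ be uniform. No variable is exceptional. A node with $2n+1$ points then splits into an inner child of $n$ points on the left, a single point, and an outer child of $n$ points on the right.

Every non-leaf left child $I$, with parent $I'$, has $e(I)\le2\gamma(I')/N^3$ and therefore satisfies (2) for the first group. So $|C_I|\ge N/2$. At each depth $1,\dots,\ell-2$, these nodes have total prior mass at least $3/8$. Hence $\Lambda(P)\ge3(\ell-2)N/16$, and Proposition 2 gives $Q(P)=\Omega(N\ln N)$. ∎

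### 4.4 Comparison with De Waegenaere and Wielhouwer (DW-W)

Algorithm DW-W and its median version re-evaluate every free variable at every trial breakpoint. Suppose that half of the variables share the two extreme breakpoints, and that the others supply $\Theta(N)$ distinct breakpoints, none of them a root. Median search then makes $\Theta(N\ln N)$ evaluations, however well behaved the functions are.

By contrast, suppose that the positive increments of each $h_k$ lie within a factor $N^{O(1)}$ of one another. Then $s_k=O(1)$, and algorithm LS needs only $O(N)$ evaluations. This remains true for every $D$, and after each pair $(f_k,g_k)$ is multiplied by its own arbitrary positive constant. The table gives expected counts.

| | DW-W, median search | LS |
|---|---|---|
| Evaluations, any instance | $O(N\ln N)$ | $O(N+Q(P))$, and at most $O(N\ln N)$ |
| Evaluations, all $s_k=O(1)$ | $O(N\ln N)$ | $O(N)$ |
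| All operations, all $s_k=O(1)$ | $O(N\ln N)$ | $O(N\ln\ln N)$ |
| Equations solved afterwards | 1 | 1 |

Algorithm LS does not retain the separate $O(N)$ bound on comparisons that DW-W has, and we have treated finite bounds only. Its constants are large, so the improvement is asymptotic. The lower bound does not apply to methods that use values of $f_k$ or closed formulas, such as Brucker's algorithm for quadratic objectives.

### 4.5 Comparison with approximation and sampling methods

Hochbaum (1994) approximates the optimum under a linear constraint using values of $f_k$ only, at a cost that grows with the logarithm of the required precision. Sampling is known to save a logarithmic factor in distributed selection (Kuhn et al. 2008), and in the minimization of well-conditioned, smooth, strongly convex finite sums (Hannah et al. 2018). Step 4b exploits the same effect.

Bounds stated in terms of precision do not give Theorem 3. The precision needed to identify the binding bounds can be arbitrarily high, even when all $s_k$ are bounded. The refresh rule removes this dependence, and the learned tree makes the resulting cost match the lower bound.

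## 5 Conclusion

Under (A), the binding bounds of problem (1) can be found with an expected $O(N+Q(P))$ evaluations of marginal costs, resource usages and their inverses. Up to a constant factor and one pass over the variables, this matches the best always correct algorithm that knows all but an unspecified $N^\delta$ of the variables in advance. The cost is linear when each variable's increments occupy a bounded number of orders of magnitude in base $N$, and order $N\ln N$ is unavoidable in the worst case. We leave open whether the factor $\ln\ln N$ in the other operations can be removed, and whether access to values of $f_k$ lowers the cost.
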